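# ON THE SIZE OF THE SINGULAR SET OF CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbf R^n$, $n\ge2$, be a compact domain with $C^k$ boundary. Griewank and Rabier showed that the convex envelope of a smooth function on $K$ is differentiable in the interior of its domain off a set $S$ determined by the tangent hyperplanes of $\partial K$. We prove that $S$ has measure zero if $k>\kappa_n$ and may have interior points if $k<\kappa_n$, where $\kappa_2=3/2$, $\kappa_3=8/3$ and $\kappa_n=\lfloor n^2/4\rfloor$ for $n\ge4$. Off $S$, the envelope is locally $C^{1,\alpha}$ whenever the function and the boundary are.

## 1. INTRODUCTION

Let $E:\mathbf R^n\to(-\infty,\infty]$ be lower semicontinuous and superlinear, and let $\operatorname{conv}E$ be its largest convex minorant. Griewank and Rabier [6] proved that if $E$ and the boundary of its domain are smooth, then $\operatorname{conv}E$ is differentiable in the interior of its own domain away from a *singular set* $S(E)$. This set consists of convex combinations of boundary points that have the same tangent hyperplane. Their theorem is useful to the extent that $S(E)$ is small, but it says nothing about the size of $S(E)$.

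The question does not seem to have been taken up since. The growth hypothesis was relaxed in [2, 9], and optimal regularity for the Dirichlet problem was studied in [4, 10]. The latter papers deal with convex domains, whose interior never meets the singular set. For generic smooth hypersurfaces in low dimensions, the singularities of the convex hull have been classified (see [3]). Here no convexity or genericity is assumed.

The problem is of Sard type. On a given line, the points of $S(E)$ are critical values of functions of up to $n(n-1)$ variables. The Morse–Sard theorem thus shows that $S(E)$ is a null set when the boundary is of class $C^{n(n-1)}$. On the other hand, the boundary has dimension $n-1$, which suggests a threshold linear in $n$. Neither count is the right one. We show that the critical order of smoothness is

$$
(1.1)\qquad \kappa_n=\max\Big\{\Big\lfloor \frac{n^2}{4}\Big\rfloor,\ n-\frac1n\Big\}=\frac32,\ \frac83,\ 4,\ 6,\ 9,\ 12,\dots\qquad(n=2,3,4,\dots).
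$$

If the boundary is $C^k$ with $k>\kappa_n$, the singular set has measure zero. For every $k<\kappa_n$, there is a domain $C^k$-diffeomorphic to a ball whose singular set contains an open set. We do not decide the case $k=\kappa_n$.

We also prove that $\operatorname{conv}E$ is locally $C^{1,\alpha}$ off $S(E)$ when $E$ and the boundary are $C^{1,\alpha}$. In [6], Hölder regularity was obtained only when $E$ has no subgradient at boundary points, and the general case was left open. Conversely, on a compact $C^{1,\alpha}$ domain, every singular point interior to the convex hull is a corner of the envelope of some $C^{1,\alpha}$ function. Thus $\kappa_n$ is the exact threshold for the existence of one null set off which all these envelopes are regular. For a single envelope we obtain slightly less: when $n\ge4$, the threshold for regularity off a closed null set lies between $\kappa_{n-1}$ and $\kappa_n$.

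The proof of (1.1) uses Yomdin's estimate for near-critical values [13] and the local entropy averages of Hochman and Shmerkin [8]. The passage from one scale to the next is akin to Guth's proof of the multilinear Kakeya inequality [7]. The examples descend from Whitney's [12]. Sard theorems for convex combinations of smooth functions of a common variable can be found in [1]; in our problem each term has its own variable.

Hypotheses and quoted results are collected in §2. Hölder regularity is proved in §3, the measure of the singular set is estimated in §4, and the examples are given in §5. For noninteger $k$, $C^k$ means locally $C^{\lfloor k\rfloor,\,k-\lfloor k\rfloor}$. Hypersurfaces are embedded but need not be closed, and $n\ge2$ throughout.

## 2. PRELIMINARIES

We assume that

$$
(2.1)\qquad E\not\equiv\infty\text{ is lower semicontinuous, and } E(d)/|d|\to\infty\text{ as }|d|\to\infty .
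$$

Set $u=\operatorname{conv}E$ and $U=\operatorname{int}\operatorname{dom}u$. Let $\operatorname{dom}(E)^*$ be the set of points at which $E$ has a subgradient. Given $0<\alpha\le1$, our smoothness hypothesis is the following.

(2.2) *Near each $d\in\operatorname{dom}(E)^*$, $E$ agrees on $\operatorname{dom}E$ with a $C^{1,\alpha}$ function. If $d\in\partial\operatorname{dom}E$, then near $d$ the set $\partial\operatorname{dom}E$ is a $C^{1,\alpha}$ hypersurface contained in $\operatorname{dom}E$.*

For a $C^1$ hypersurface $M$, define

$$
S(M)=\bigcup\big\{\operatorname{conv}\{d_1,\dots,d_m\}\ ;\ m\ge1,\ d_j\in M,\ d_1+T_{d_1}M=\dots=d_m+T_{d_m}M\big\}.
$$

The set $S(E)$ of [6] is defined in the same way, with the $d_j$ taken in $\partial\operatorname{dom}E\cap\operatorname{dom}(E)^*$.

By a *compact domain* $K$ we mean a compact $n$-dimensional submanifold of $\mathbf R^n$ with boundary. We write $\varphi_K$ for the function equal to $\varphi$ on $K$ and to $\infty$ elsewhere. By Carathéodory's theorem $S(\partial K)$ is compact. Clearly $S(\varphi_K)\subset S(\partial K)$, with equality for $\varphi=0$.

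Three known results will be used. The first is contained in [6, Theorems 2.1 and 3.1]. Under (2.1), if the affine function $a$ supports $u$ at $x\in U$, then

$$
(2.3)\qquad x=\sum_{i=1}^{n+1}\lambda_id_i,\qquad \lambda_i\ge0,\qquad \sum\lambda_i=1,\qquad E(d_i)=a(d_i),
$$

for suitable points $d_i$, not necessarily distinct.

The second is due to Yomdin [13]. For a polynomial on a cube of side $r$, the values taken where the gradient has norm at most $\gamma$ are covered by $C$ intervals of length $\gamma r$. Here $C$ depends only on the degree and the dimension. Applied to a Taylor polynomial, this gives the following lemma.

**Lemma 2.1.** *Let $s>1$ and let $\psi$ have $C^s$ norm at most $B$ on a cube of side $r\le1$. For every $\gamma\ge0$, the set $\psi(\{|\nabla\psi|\le\gamma\})$ is covered by $C$ intervals of length $\gamma r+r^s$, where $C$ depends only on $s$, $B$ and the dimension.*

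The third is a case of Whitney's extension theorem [11, Chapter VI, Theorem 4]. Let $k>1$ be a noninteger, and let $(a_y)$ be a bounded family of affine functions indexed by a compact set $Z$, with

$$
(2.4)\qquad |(a_y-a_{y'})(y)|\le C|y-y'|^k,\qquad |\nabla a_y-\nabla a_{y'}|\le C|y-y'|^{k-1}.
$$

Then some compactly supported $C^k$ function is tangent to $a_y$ at every $y\in Z$.

## 3. HÖLDER CONTINUITY OF THE GRADIENT OFF THE SINGULAR SET

As in [6, §4], we bound $u$ from above by moving the points in (2.3). The difference is that all the points and all the weights now have to move together.

**Theorem 3.1.** *Under (2.1) and (2.2), $u$ is of class $C^{1,\alpha}$ in a neighborhood of each point of $U\setminus S(E)$.*

*Proof.* Fix $x_0\in U\setminus S(E)$. We claim that there is a constant $C$ such that

$$
(3.1)\qquad (u-a)(x+h)\le C|h|^{1+\alpha}
$$

whenever $x-x_0$ and $h$ are small and $a$ supports $u$ at $x$.

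Otherwise there are $x^l\to x_0$, $h^l\to0$ and supporting functions $a^l$ along which $(u-a^l)(x^l+h^l)/|h^l|^{1+\alpha}\to\infty$. Write $x^l=\sum\lambda_i^ld_i^l$ as in (2.3). The $a^l$ are bounded, and so by (2.1) are the $d_i^l$. After extraction, $a^l\to a$, $\lambda_i^l\to\lambda_i$ and $d_i^l\to d_i$. Lower semicontinuity gives $E(d_i)=a(d_i)$, so that $d_i\in\operatorname{dom}(E)^*$.

Let $I=\{i;\lambda_i>0\}$ and $i\in I$. If $d_i$ is interior to $\operatorname{dom}E$, let $M_i=M_i^l$ be a small ball about $d_i$. If not, let $M_i$ be a small piece of $\partial\operatorname{dom}E$ about $d_i$, written as a graph, and let $M_i^l$ be its vertical translate through $d_i^l$. In both cases $d_i^l\in M_i^l\subset\operatorname{dom}E$ for large $l$.

Consider the map

$$
(\mu_i,z_i)_{i\in I}\mapsto\Big(\sum_I\mu_i,\ \sum_I\mu_iz_i\Big)\in\mathbf R^{n+1},\qquad z_i\in M_i .
$$

Its differential at $(\lambda_i,d_i)_{i\in I}$ is onto. Indeed, if it were not, a nonzero affine function would vanish on every $d_i+T_{d_i}M_i$. These spaces would then all be the same hyperplane, and $x_0$ would lie in $S(E)$.

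The corresponding maps with $z_i\in M_i^l$ converge to this one in $C^1$. By the inverse function theorem, for large $l$ there are $\mu_i>0$ and $z_i\in M_i^l$ with

$$
\sum_I\mu_i=\sum_I\lambda_i^l,\qquad \sum_I\mu_iz_i=\sum_I\lambda_i^ld_i^l+h^l,\qquad |z_i-d_i^l|\le C|h^l|.
$$

On $M_i^l$, the function $E-a^l$ is $C^{1,\alpha}$ uniformly in $l$ and attains its minimum $0$ at $d_i^l$. Leaving the terms with $i\notin I$ unchanged, we find

$$
(u-a^l)(x^l+h^l)\le\sum_I\mu_i(E-a^l)(z_i)\le C|h^l|^{1+\alpha}.
$$

This contradiction proves (3.1).

In particular, $u$ is differentiable near $x_0$. We conclude as in [6, Theorem 4.2]. If $x,x'$ are near $x_0$, $a$ supports $u$ at $x$, and $|h|=|x'-x|$, then

$$
(\nabla u(x')-\nabla u(x))\cdot h\le(u-a)(x'+h)-(u-a)(x')\le C(2|h|)^{1+\alpha}.
$$

The direction of $h$ is arbitrary, so $\nabla u$ is $\alpha$-Hölder near $x_0$. $\square$

No smaller set will do for all functions on a given domain.

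**Theorem 3.2.** *Let $K$ be a compact $C^{1,\alpha}$ domain and $x\in S(\partial K)\cap\operatorname{int}\operatorname{conv}K$. There is $\varphi\in C^{1,\alpha}(\mathbf R^n)$, of class $C^\infty$ if $\alpha=1$, such that $\operatorname{conv}\varphi_K$ is not differentiable at $x$.*

*Proof.* Let $x\in\operatorname{conv}\{d_1,\dots,d_m\}$, where the $d_j$ have the common tangent hyperplane $\{a=0\}$. For one choice of sign, $\pm a(z)\ge-C|z-d_j|^{1+\alpha}$ for $z\in K$ near $d_j$. There we have $|a(z)|\le\pm a(z)+2C|z-d_j|^{1+\alpha}$. Glue these majorants to a large constant by a partition of unity. This yields $\varphi$ with

$$
(3.2)\qquad \varphi\ge|a|\ \text{ on }K,\qquad \varphi(d_j)=a(d_j)=0 .
$$

Hence $\operatorname{conv}\varphi_K\ge|a|$, and both sides vanish at $x$. $\square$

## 4. THE MEASURE OF THE SINGULAR SET

In this section $M$ is a $C^k$ hypersurface with $k>\kappa_n$, and we prove that $S(M)$ is a null set. After decreasing $k$, we may assume that $k$ is not an integer and that $k<2$ if $n=2$. Note that $k>2$ if $n\ge3$.

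For $y\in\mathbf R^{n-1}$ put $\hat y=(1,y)$. We identify an affine function $a$ on $\mathbf R^{n-1}$ with the linear form on $\mathbf R^n$ that takes the value $a(y)$ at $\hat y$.

Choose one coordinate direction as vertical. Consider $m\le n$ pieces of $M$ that are graphs of $C^k$ functions $f_j$, $j\in J=\{1,\dots,m\}$. Let $G_j(y)$ be the affine function tangent to $f_j$ at $y$. Given $\xi\in\mathbf R^{n-1}$, a *configuration* is a tuple $(a,y_1,\dots,y_m)$ with the $y_j$ affinely independent and

$$
G_j(y_j)=a\quad(j\in J),\qquad \xi=\sum\lambda_jy_j,\qquad\lambda_j>0,\qquad\sum\lambda_j=1 .
$$

Its *height* is $a(\xi)$. Call a set of configurations *negligible* if their heights form a null subset of $\mathbf R$. This is a local property.

As $\xi$ and the configuration vary, the points $(\xi,a(\xi))$ form a $\sigma$-compact set. Countably many choices of vertical direction and pieces cover $S(M)$. By Fubini's theorem, it therefore suffices to fix $\xi$ and show that the set of all configurations is negligible.

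When $k>2$, we attach to each configuration

$$
\nu_j=\dim\ker\nabla^2f_j(y_j),\qquad N_j=\mathbf R\hat y_j+\{0\}\times\ker\nabla^2f_j(y_j)\subset\mathbf R^n,
$$

so that $\dim N_j=\nu_j+1$. The differential $G_j'(y_j)$ sends $v$ to the affine function $y\mapsto\nabla^2f_j(y_j)v\cdot(y-y_j)$. Its kernel has dimension $\nu_j$, and its range is the annihilator of $N_j$.

For $I\subset J$, set

$$
N_I=\sum_{i\in I}N_i,\qquad \Delta(I)=\sum_{i\in I}\nu_i+n-\dim N_I .
$$

We say that $I$ is *spanning* if $\hat\xi\in N_I$. The set $J$ is always spanning.

Let $I$ be a minimal spanning set with $q$ elements, and put $\omega=n-\dim N_I$. None of the $N_i$, $i\in I$, lies in the sum of the others. Adding them one at a time, starting from any one of them, thus raises the dimension at each step. With $D=\lfloor n^2/4\rfloor$, we get

$$
(4.1)\qquad \nu_i\le n-\omega-q\quad(i\in I),\qquad \Delta(I)\le q(n-q)-(q-1)\omega\le D .
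$$

This inequality is the source of the number $\lfloor n^2/4\rfloor$.

**Lemma 4.1.** *Let $k>2$. The configurations having a spanning set $I$ with $\Delta(I)<k-1$ form a negligible set.*

*Proof.* Fix $I$ and the value $\Delta$ of $\Delta(I)$. The map

$$
\Phi(a,(y_i)_{i\in I})=(G_i(y_i)-a)_{i\in I}
$$

is of class $C^{k-1}$ and vanishes at the configurations under consideration. There, $\ker\Phi'$ consists of the tuples $(\dot a,(v_i))$ with $G_i'(y_i)v_i=\dot a$ for all $i\in I$. Hence it has dimension $\Delta$. Also $\dot a$ annihilates $N_I$, so that $\dot a(\xi)=0$.

At one such point, select a maximal family of components of $\Phi$ with independent differentials. Locally they define a $C^{k-1}$ manifold $Y$ of dimension $\Delta$ that contains the zeros of $\Phi$. At every zero where $\dim\ker\Phi'=\Delta$, the tangent space of $Y$ equals $\ker\Phi'$. The heights in question are therefore critical values of the function $a(\xi)$ on $Y$. By Lemma 2.1, those coming from a compact part of $Y$ have measure $O(r^{k-1-\Delta})$ for every small $r$. $\square$

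Together with (4.1), this settles the case $k>D+1$. The next three lemmas bring the exponent down to $\kappa_n$. The first of them accounts for the term $n-1/n$ in (1.1).

**Lemma 4.2.** *If $k<2$, the set of all configurations is negligible. If $k>2$ and $\emptyset\ne J'\subset J$, the configurations with $\hat\xi\in N_j$ for $j\in J'$ and $\nu_j=0$ for $j\notin J'$ form a negligible set.*

*Proof.* Put $J'=J$ if $k<2$, and let $q=|J'|$. We work near one configuration of the set and call $Z$ the corresponding set of heights. Divide $\mathbf R^{n-1}$ into cubes of side $r$. We make two observations.

First, let $j\in J'$. If $y_j$ is confined to one cube, the height is confined to $C$ intervals of length $r^{k-1}$. Indeed, the height is the value at $y_j$ of the $C^{k-1}$ function $y\mapsto G_j(y)(\xi)$. For $k<2$ the assertion is Hölder continuity. For $k>2$ the point $y_j$ is critical, because $\hat\xi\in N_j$, and Lemma 2.1 applies.

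Second, if every $y_j$ with $j\in J'$ is confined to one cube, the height is confined to $C$ intervals of length $r^k$. To see this, note that the remaining $y_j$ then vary by $O(r)$. This is because their maps $\nabla f_j$ are local diffeomorphisms and all the gradients $\nabla f_j(y_j)$ coincide. By affine independence, the $\lambda_j$ vary by $O(r)$ as well. Now the height is the value of the $C^k$ function $\sum\lambda_jf_j(y_j)$ on the manifold

$$
\Big\{(\lambda,y)\ ;\ \sum\lambda_j=1,\ \sum\lambda_jy_j=\xi\Big\}.
$$

At a configuration, this function has the same differential as the constant $\sum\lambda_ja(y_j)$. So Lemma 2.1 applies again.

Divide $\mathbf R$ into intervals $T$ of length $r^{k-1}$. Let $m_j(T)$ be the number of cubes containing $y_j$ for some configuration under consideration with height in $T$. The first observation gives $\sum_Tm_j(T)\le Cr^{1-n}$ for $j\in J'$. The second gives

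$$
|Z\cap T|\le C\min\Big\{r^{k-1},\ r^k\prod_{J'}m_j(T)\Big\}\le Cr^{k-1+1/q}\prod_{J'}m_j(T)^{1/q}\le Cr^{k-1+1/q}\sum_{J'}m_j(T).
$$

Hence $|Z|\le Cr^{k-n+1/q}$. This tends to $0$, since $q\le n$ and $k>n-1/n$. $\square$

We next describe what the degenerate coordinates of a point of tangency reveal about the tangent plane. Only one piece is involved, so we drop the index $j$.

**Lemma 4.3.** *Let $k>2$, and let $\nu$ and $N$ be attached to a point $y^0$. There are a linear map $w:\mathbf R^{n-1}\to\mathbf R^\nu$ and a constant $C$ with the following property. For each $\eta>0$ there are a neighborhood $O$ of $y^0$ and $r_0>0$ such that, whenever $0<r,\delta<r_0$ and $Z\subset O$ satisfies*

$$
\dim\ker\nabla^2f=\nu\ \text{ on }Z,\qquad\operatorname{diam}w(Z)\le r,\qquad\operatorname{diam}G(Z)\le\delta,
$$

(i) *the restrictions $G(y)|_N$, $y\in Z$, lie in $C$ balls of radius $\eta\delta+r^{k-1}$;*

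(ii) *the numbers $G(y)(y^0)$, $y\in Z$, lie in $C$ intervals of length $\eta\delta+r^k$.*

*Proof.* Take affine coordinates $y=(v,w)$ in which $y^0=0$ and $\ker\nabla^2f(0)$ is the $w$-space. Denote by $\theta$ the constant term of $G(y)$, and by $p$ and $\pi$ its slopes in $v$ and $w$. Then $G(y)(y^0)=\theta$, and $G(y)|_N$ is given by $(\theta,\pi)$.

Solve $\partial_vf(v,w)=p$ for $v=v(p,w)$, and set $g(p,w)=f(v,w)-p\cdot v$. Since $\partial_pg=-v$ and $\partial_wg=\partial_wf$, the function $g$ is of class $C^k$. Moreover,

$$
\pi=\partial_wg(p,w),\qquad\theta=g(p,w)-\pi\cdot w .
$$

The matrix $\partial_w^2g$ is the Schur complement of $\partial_v^2f$ in $\nabla^2f$, so it vanishes at the points of $Z$. Also $w$, $\partial_pg$ and $\partial_p\partial_wg$ vanish at the base point. Choose $O$ so that it corresponds to a small box in the variables $(p,w)$ on which these three quantities are at most $\eta$.

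Fix a point of $Z$, with slopes $(p_0,\pi_0)$. Put $g_0=g(p_0,\cdot)$ and $\sigma=\min\{1,k-2\}$. On $Z$ we have $|p-p_0|+|\pi-\pi_0|\le C\delta$, and therefore

$$
\begin{aligned}
\theta&=g_0(w)-\pi_0\cdot w+O(\eta\delta),&\qquad|\nabla g_0(w)-\pi_0|&\le C\delta,\\
\pi&=\nabla g_0(w)+O(\eta\delta),&|\nabla^2g_0(w)|&\le C\delta^\sigma .
\end{aligned}
$$

Apply Lemma 2.1 to $g_0(w)-\pi_0\cdot w$ and to each component of $\nabla g_0$. It remains to note that, for small $r_0$,

$$
\delta r\le\eta\delta,\qquad\delta^\sigma r\le\eta\delta+r^{k-1}.
$$

When $k<3$, the last inequality follows by treating the cases $r\le\delta$ and $r>\delta$ separately. $\square$

Averaging over scales turns Lemma 4.3 into an inequality about fixed subspaces.

**Lemma 4.4.** *Let $k>2$. Let $\mathcal K$ be a compact set of configurations that is not negligible and on which each $\nu_j$ is constant. Then there are a configuration in $\mathcal K$ and a real function $e$ on the linear subspaces of $\mathbf R^n$ such that $e$ is nondecreasing, $e(0)=0$, $e(\mathbf R^n)\ge1$, and*

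$$
(4.2)\qquad e(V+W)+e(V\cap W)\le e(V)+e(W)\quad\text{for all }V,W,
$$

$$
(4.3)\qquad (k-1)\,e(N_j)+e(\mathbf R\hat y_j)\le\nu_j\quad(j\in J),
$$

*where $y_j$ and $N_j$ belong to that configuration.*

*Proof.* Assign to each height the lexicographically least configuration in $\mathcal K$ with that height. This Borel map carries normalized Lebesgue measure to a probability measure on $\mathcal K$ under which the height has bounded density. Choose a configuration in its support, and denote its data by $y_j^0$ and $N_j^0$.

Fix an integer $b\ge2$ and apply Lemma 4.3 at each $y_j^0$ with $\eta=1/b$. Condition the measure on the event that every $y_j$ lies in the neighborhood so obtained. The height still has bounded density. Below, $H$ is Shannon entropy and $\mathcal I$ is mutual information. Constants $C$ may depend on the subspaces involved, but not on $b$ or on the scales. Constants $C_b$ may also depend on $b$.

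Fix a basis in each subspace $V$, taking the standard one in $\mathbf R^n$. For integers $t\ge0$, let $Q_t$ be the grid cube of side $b^{-t}$ containing $a$. Let $X_t(V)$ be the grid cube of side $b^{-t-1}$ containing $a|_V$. Set

$$
e_t(V)=H(X_t(V)\mid Q_t)/\log b,
$$

so that $0\le e_t(V)\le C$.

If $V\subset W$, then $X_t(W)$ determines $X_t(V)$ up to $C$ choices. Likewise, $X_t(V)$ and $X_t(W)$ together determine $X_t(V+W)$ up to $C$ choices. By submodularity of entropy, $e_t$ is thus nondecreasing and satisfies (4.2), up to errors $C/\log b$.

Next, $X_t(\mathbf R^n)=Q_{t+1}$, and every value of $Q_t$ has probability at most $C_bb^{-t}$. The chain rule gives

$$
(4.4)\qquad\sum_{t<T}e_t(\mathbf R^n)\ge T-C_b\qquad(T\ge1).
$$

Now fix $j$ and a real $L\ge1$. Let $\Theta$ be the grid cube of side $r=b^{-L}$ containing $w(y_j)$. Then

$$
\nu_jL\log b+C\ge H(\Theta)\ge\sum_{t\ge0}\mathcal I(\Theta;Q_{t+1}\mid Q_t).
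$$

Since $Q_{t+1}$ determines $X_t(V)$ up to $C$ choices, we have

$$
\mathcal I(\Theta;Q_{t+1}\mid Q_t)\ge H(X_t(V)\mid Q_t)-H(X_t(V)\mid Q_t,\Theta)-C .
$$

Suppose that $t$ and $L$ exceed a constant depending on $b$. By Lemma 4.3, $H(X_t(V)\mid Q_t,\Theta)\le C$ in each of two cases:

- $V=N_j^0$ and $t+1\le(k-1)L$;
- $V=\mathbf R\hat y_j^0$ and $t+1\le kL$.

It follows that, for all $L\ge1$,

$$
(4.5)\qquad\sum_{t<(k-1)L}e_t(N_j^0)+\sum_{(k-1)L\le t<kL}e_t(\mathbf R\hat y_j^0)\le\Big(\nu_j+\frac C{\log b}\Big)L+C_b .
$$

Let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on the integers. For a bounded sequence $(x_t)$, put

$$
\mathsf M(x)=\operatorname*{Lim}_{R\to\infty}\frac1{\log R}\int_1^R\Big(\sum_{t<L}x_t\Big)\frac{dL}{L^2}.
$$

The functional $\mathsf M$ is linear and positive, and $\mathsf M(1)=1$. By a change of variable, replacing the range $t<L$ by $t<cL$ multiplies the right side by $c$.

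Set $e^b(V)=\mathsf M((e_t(V))_t)$. Averaging (4.4) and (4.5) in this way removes the constants $C_b$ and gives

$$
e^b(\mathbf R^n)\ge1,\qquad (k-1)e^b(N_j^0)+e^b(\mathbf R\hat y_j^0)\le\nu_j+C/\log b .
$$

Then $e=\operatorname{Lim}_{b\to\infty}e^b$ has all the required properties. $\square$

We can now prove the main result.

**Theorem 4.1.** *If $M\subset\mathbf R^n$ is a hypersurface of class $C^k$ with $k>\kappa_n$, then $S(M)$ has Lebesgue measure zero.*

*Proof.* For $n=2$, this is Lemma 4.2. Let $n\ge3$, and suppose that the set of all configurations is not negligible. Remove those covered by Lemmas 4.1 and 4.2. The rest is defined by finitely many rank conditions, so it is a countable union of compact sets on which the $\nu_j$ are constant. Lemma 4.4 then provides a configuration covered by neither lemma, together with a function $e$. We show that (4.2), (4.3) and $e(\mathbf R^n)\ge1$ are incompatible.

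*The case $n=3$.* Here $k>8/3$. If all the $\nu_j$ vanished, we would have $\Delta(J)=3-m$. Lemma 4.1 would then apply if $m\ge2$, and Lemma 4.2 if $m=1$. So some $\nu_j$ is positive. Since Lemma 4.2 does not apply, there is $j$ with $\nu_j\ge1$ and $\hat\xi\notin N_j$. Thus $\nu_j=1$, and there is $l$ with $N_j+\mathbf R\hat y_l=\mathbf R^3$.

If $\nu_l\le1$, then (4.3) gives $e(\mathbf R\hat y_l)\le1/k$. If $\nu_l=2$, then $N_l=\mathbf R^3$ and (4.3) gives $e(\mathbf R\hat y_l)\le3-k$. In both cases $e(\mathbf R\hat y_l)<3/8$. By (4.2), $e(N_j)>5/8$. Hence $(k-1)e(N_j)>25/24>\nu_j$, contrary to (4.3).

*The case $n\ge4$.* Here $k>D$. Since Lemma 4.1 does not apply, every spanning set has $\Delta(I)\ge D$. As $n-1<D$, (4.1) shows that every minimal spanning set $I$ satisfies

$$
(4.6)\qquad |I|\ge2,\qquad|I|(n-|I|)=D,\qquad N_I=\mathbf R^n,\qquad\nu_i=n-|I|\quad(i\in I).
$$

Fix such a set $I$, and put $q=|I|$ and $\nu=n-q$. Then $q\nu=D$ and $\nu\ge2$.

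Each step in the argument leading to (4.1) must raise the dimension by exactly one. Hence $\dim N_{I'}=\nu+|I'|$ for every nonempty $I'\subset I$. In particular, any two of the $N_i$, $i\in I$, meet in a space of dimension $\nu$. These intersections all coincide. Indeed, two different ones inside the same $N_i$ would span $N_i$, which would then lie in the sum of the others. Call the common intersection $N$. Then $\mathbf R^n/N$ is the direct sum of the lines $N_i/N$, $i\in I$.

Let $j\in J\setminus I$ be such that $N_j\not\subset N$. For some $i\in I$, the hyperplane $N_{I\setminus\{i\}}$ does not contain $N_j$. So $I'=(I\setminus\{i\})\cup\{j\}$ is spanning. By (4.6), a minimal spanning subset of $I'$ contains an element of $I$, and therefore has $n-\nu=q$ elements. Thus $I'$ is itself minimal, and $\nu_j=\nu$. If $q\ge3$, then $I'$ shares two indices with $I$, whence $N\subset N_j$.

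Suppose first that $N\not\subset N_j$ for one such $j$. Then $q=2$, say $I=\{1,2\}$, and $N_j$ is a hyperplane with $N+N_j=\mathbf R^n$. Two applications of (4.2), followed by (4.3), give

$$
2\le2e(\mathbf R^n)\le e(N_1)+e(N_2)+e(N_j)\le\frac{3\nu}{k-1}.
$$

This is impossible, because $k-1>2\nu-1\ge3\nu/2$.

In the remaining case, every $j\in J$ with $\hat y_j\notin N$ satisfies $\nu_j=\nu$ and $N_j=N+\mathbf R\hat y_j$. Such indices exist, since $\hat\xi\notin N$, and they form a spanning set. By (4.6), a minimal spanning subset $I^*$ of it has $q$ elements and $N_{I^*}=\mathbf R^n$.

For $i\in I^*$ put $\beta_i=e(N_i)-e(N)$. By (4.2),

$$
\beta_i\le e(\mathbf R\hat y_i),\qquad e(\mathbf R^n)\le e(N)+\sum_{I^*}\beta_i .
$$

The first inequality and (4.3) yield $(k-1)e(N)+k\beta_i\le\nu$. Summing over $I^*$ and using $q\ge2$ and $k>2$, we arrive at

$$
k\le k\,e(\mathbf R^n)\le q\nu+\big(k-q(k-1)\big)e(N)\le D,
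$$

a contradiction. $\square$

**Corollary 4.1.** *Assume (2.1) and (2.2). Suppose that $\partial\operatorname{dom}E$ is of class $C^k$, $k>\kappa_n$, near each of its points in $\operatorname{dom}(E)^*$. Then $\operatorname{conv}E$ is locally $C^{1,\alpha}$ on an open subset of $U$ of full measure. If $\operatorname{dom}E=K$ is a compact $C^k$ domain, this subset can be taken to be $\operatorname{int}(\operatorname{conv}K)\setminus S(\partial K)$, independently of $E$.*

*Proof.* The $C^k$ part of $\partial\operatorname{dom}E$ is a hypersurface $M$ with $S(E)\subset S(M)$. Apply Theorems 3.1 and 4.1. $\square$

*Remark 4.1.* If $M$ is $C^k$ for an integer $k\ge2$, then $\mathcal H^{\,n-1+D/(k-1)}(S(M))=0$. In particular, $S(M)$ has Hausdorff dimension $n-1$ when $M$ is $C^\infty$.

Indeed, the manifolds $Y$ in the proof of Lemma 4.1 do not depend on $\xi$, and by (4.1) only those of dimension at most $D$ are needed. Thus $S(M)$ is covered by the images of countably many $C^{k-1}$ maps $Y\times\mathbf R^{n-1}\to\mathbf R^n$, given by $(\xi,a(\xi))$, restricted to points where the rank is $n-1$. By [5, 3.4.3], such an image is null for $\mathcal H^{\,n-1+\dim Y/(k-1)}$ when $\dim Y\ge1$. When $\dim Y=0$, it lies in a hyperplane. $\square$

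## 5. OPTIMALITY OF THE EXPONENT

There is one construction for each term in (1.1). Both use a large integer $A$ and the space $\mathcal T$ of sequences $t=(t_1,t_2,\dots)$ of integers with $|t_l|\le2nA$, with the product topology. We write $t|l$ for the sequence obtained by replacing the digits after the $l$th by zeros.

**Lemma 5.1.** *Let $F:\mathcal T\to\mathbf R$ be continuous with $F(0)=0$. Suppose that there are numbers $\lambda_l\in[1/(2n),1]$ such that*

$$
\big|A^l\big(F(t|l)-F(t|(l-1))\big)-\lambda_lt_l\big|\le1/2\qquad(t\in\mathcal T,\ l\ge1).
$$

*Then $F(\mathcal T)\supset[-1,1]$.*

*Proof.* Let $|z|\le1$, and suppose that $|z-F(t|(l-1))|\le A^{1-l}$. Take for $t_l$ an integer nearest to $A^l(z-F(t|(l-1)))/\lambda_l$. Then $|t_l|\le2nA$ and $|z-F(t|l)|\le A^{-l}$. By induction and continuity, we obtain $t$ with $F(t)=z$. $\square$

Digits will be encoded by nested cubes. For this, note that a cube of side $\sigma$ in $\mathbf R^m$ contains $\lfloor1/(2\rho)\rfloor^m$ cubes of side $\rho\sigma$ at mutual distances at least $\rho\sigma$. In the next two proofs, $\varepsilon>0$ is chosen small after $A$, and constants may depend on $A$.

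**Lemma 5.2.** *Let $n\ge4$ and let $1<k<\lfloor n^2/4\rfloor$ be a noninteger. There is a compactly supported $f\in C^k(\mathbf R^{n-1})$ whose graph $M$ has $\operatorname{int}S(M)\ne\emptyset$.*

*Proof.* Let $q=\lfloor n/2\rfloor$ and $\nu=n-q$, and write $y=(v,w)\in\mathbf R^{q-1}\times\mathbf R^\nu$. Let $v_1,\dots,v_q$ be the vertices of a simplex in $\mathbf R^{q-1}$, with barycentric coordinates $\Lambda_i$. Set

$$
h_i(t)=\sum_{l\equiv i\ (\mathrm{mod}\ q)}t_lA^{-l},\qquad\rho=A^{-q/k}.
$$

Since $q\nu>k$, we have $\lfloor1/(2\rho)\rfloor^\nu\ge4nA+1$ for large $A$. We can therefore encode the digits $t_l$, $l\equiv i$, one per generation, by nested cubes of ratio $\rho$ in $[1/4,3/4]^\nu$. Let $w_i(t)$ be the limit point.

If $t$ and $t'$ share exactly the first $s$ of these digits, then

$$
|w_i(t)-w_i(t')|\ge c\rho^s,\qquad|h_i(t)-h_i(t')|\le CA^{-qs}=C\rho^{ks}.
$$

By (2.4), there is $\phi_i\in C^k(\mathbf R^\nu)$ with $\phi_i(w_i(t))=h_i(t)$ and $\nabla\phi_i(w_i(t))=0$. After a cutoff, we may take $\phi_i$ to be $\mathbf Z^\nu$-periodic. Choose $f$ so that

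$$
f(v,w)=\tfrac12|v-v_i|^2+\varepsilon\phi_i(w)
$$

for $v$ in a fixed neighborhood of $v_i$ and $w\in[-2,2]^\nu$.

Put $p_t=\sum h_i(t)\nabla\Lambda_i$ and

$$
a_t(v,w)=\varepsilon\sum h_i(t)\Lambda_i(v)-\tfrac12\varepsilon^2|p_t|^2 .
$$

Then $a_t$ is tangent to $f$ at all the points $(v_i+\varepsilon p_t,\ w_i(t)+\zeta)$ with $1\le i\le q$ and $\zeta\in\{-1,1\}^\nu$. For small $\varepsilon$, the convex hull of these points contains the open set

$$
O=\{(v,w)\ ;\ \Lambda_i(v)>1/(2n)\text{ for all }i,\ w\in(0,1)^\nu\}.
$$

For $\xi=(v,w)\in O$, the function $F(t)=a_t(\xi)/\varepsilon$ satisfies

$$
F(t|l)-F(t|(l-1))=A^{-l}\big(t_l\Lambda_i(v)+O(\varepsilon)\big),\qquad l\equiv i .
$$

By Lemma 5.1, $S(M)\supset O\times[-\varepsilon,\varepsilon]$. $\square$

In the second construction the slope of the plane changes with every digit. Each point of tangency must then record all the digits. However, it may record those assigned to the other points at a finer scale than its own.

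**Lemma 5.3.** *Let $1<k<n-1/n$ be rational and not an integer. There is a compactly supported $f\in C^k(\mathbf R^{n-1})$ whose graph $M$ has $\operatorname{int}S(M)\ne\emptyset$.*

*Proof.* Let $v_1,\dots,v_n$ be the vertices of a simplex in $\mathbf R^{n-1}$, with barycentric coordinates $\Lambda_j$. Congruences are now modulo $n$, and $h_j(t)=\sum_{l\equiv j}t_lA^{-l}$. Choose $P$ so that $P$, $P_1=(k-1)P$ and $P_2=kP$ are positive multiples of $n$. Set

$$
\mathcal L_j^s=\{l\le P_1s\}\cup\{l\le P_2s\ ;\ l\equiv j\}\qquad(s\ge0).
$$

From $s$ to $s+1$, this set gains $P(k-1+1/n)$ elements, which is less than $P(n-1)$. For large $A$, the digits indexed by $\mathcal L_j^s$ can thus be encoded by nested cubes of side $\varepsilon A^{-Ps}$, starting from the cube of side $\varepsilon$ centered at $v_j$. Let $y_j^s(t)$ be the center of the cube of generation $s$. Put $y_j(t)=\lim_s y_j^s(t)$ and $z_j^s(t)=y_j^{s+1}(t)-y_j^s(t)$.

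We define affine functions $a_t$ by the equations

$$
(5.1)\qquad a_t(y_j(t))=h_j(t)+\sum_{\sigma\ge0}\nabla a_{t|P_1\sigma}\cdot z_j^\sigma(t),\qquad1\le j\le n,\quad t\in\mathcal T .
$$

The points $y_j(t)$ are within $O(\varepsilon)$ of the $v_j$, and $\sum_\sigma|z_j^\sigma|=O(\varepsilon)$. By the contraction principle, (5.1) has a unique bounded solution for small $\varepsilon$, with a bound independent of $\varepsilon$. Moreover $a_0=0$. Let

$$
\omega(l)=\sup\{|a_t-a_{t'}|\ ;\ t|l=t'|l\}.
$$

Suppose that $t$ and $t'$ agree on $\mathcal L_j^s$. Then the terms with $\sigma<s$ in (5.1) are the same for $t$ and $t'$, and $y_j^s(t)=y_j^s(t')$. Hence

$$
\begin{aligned}
(a_t-a_{t'})(y_j(t))=h_j(t)-h_j(t')&+\sum_{\sigma\ge s}(\nabla a_{t|P_1\sigma}-\nabla a_{t'})\cdot z_j^\sigma(t)\\
&-\sum_{\sigma\ge s}(\nabla a_{t'|P_1\sigma}-\nabla a_{t'})\cdot z_j^\sigma(t').
\end{aligned}
$$

All the sequences occurring here agree up to $P_1s$. It follows that

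$$
(5.2)\qquad\big|(a_t-a_{t'})(y_j(t))-h_j(t)+h_j(t')\big|\le C\varepsilon A^{-Ps}\omega(P_1s).
$$

If $t|l=t'|l$, then (5.2) holds for every $j$ with $s=\lfloor l/P_2\rfloor$. Therefore

$$
\omega(l)\le CA^{-l}+C\varepsilon A^{-Ps}\omega(P_1s).
$$

Since $P+P_1=P_2$, the number $\Omega_L=\max_{l\le L}A^l\omega(l)$ satisfies $\Omega_L\le C+C\varepsilon\Omega_L$. For small $\varepsilon$, we conclude that $\omega(l)\le CA^{-l}$. In particular, the right side of (5.2) is at most $C\varepsilon A^{-P_2s}$.

Now let $t\ne t'$, and let $s$ be the largest integer such that they agree on $\mathcal L_j^s$. Then

$$
|y_j(t)-y_j(t')|\ge c\varepsilon A^{-Ps},\qquad|a_t-a_{t'}|\le CA^{-(k-1)Ps},\qquad|(a_t-a_{t'})(y_j(t))|\le CA^{-kPs}.
$$

These are the conditions (2.4) on each of the $n$ disjoint compact sets $y_j(\mathcal T)$. So there is $f$ tangent to $a_t$ at $y_1(t),\dots,y_n(t)$ for every $t$.

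Let $O=\{\xi\ ;\ \Lambda_j(\xi)>1/(2n)\text{ for all }j\}$. For small $\varepsilon$, $O$ lies in the convex hull of the $y_j(t)$. Apply (5.2) to $t|l$ and $t|(l-1)$, with $s=\lfloor(l-1)/P_2\rfloor$. For $\xi\in O$ and $l\equiv j$, we get

$$
(a_{t|l}-a_{t|(l-1)})(\xi)=A^{-l}\big(t_l\Lambda_j(\xi)+O(\varepsilon)\big).
$$

By Lemma 5.1, $S(M)\supset O\times[-1,1]$. $\square$

**Theorem 5.1.** *For every $k$ with $1<k<\kappa_n$, there is a compact domain $K\subset\mathbf R^n$, $C^k$-diffeomorphic to a ball, such that $S(\partial K)$ contains a nonempty open set. At each point of that open set, $\operatorname{conv}\varphi_K$ fails to be differentiable for some $\varphi$ depending on the point. One can take $\varphi\in C^\infty$ if $n\ge3$, and $\varphi\in C^k$ if $n=2$.*

*Proof.* After increasing $k$, we may assume that it is a rational noninteger, and that $k>2$ if $n\ge3$. Take $f$ from Lemma 5.2 if $n\ge4$, and from Lemma 5.3 if $n\le3$. Take a smooth convex body with a flat face in $\{x_n=0\}$ whose relative interior contains all the points of tangency used above, projected to that hyperplane. Let $K$ be its image under the shear $(y,x_n)\mapsto(y,x_n+f(y))$. Then $S(\partial K)$ contains the open set found in the lemma. The last assertions follow from Theorem 3.2. $\square$

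At the price of one dimension, the corners can all be placed on a single envelope.

**Theorem 5.2.** *Let $n\ge4$ and $1<k<\kappa_{n-1}$. There are a compact $C^k$ domain $K\subset\mathbf R^n$ and $\varphi\in C^\infty(\mathbf R^n)$ such that the points of $\operatorname{int}\operatorname{conv}K$ at which $\operatorname{conv}\varphi_K$ is not differentiable are dense in a subset of $\operatorname{int}\operatorname{conv}K$ of positive measure.*

*Proof.* We may assume that $k>2$. Let $K'\subset\mathbf R^{n-1}$ be the domain of Theorem 5.1, and let $B\subset S(\partial K')$ be an open ball. Write the points of $\mathbf R^n$ as $(z,s)$. Choose a compact $C^k$ domain $K$ with

$$
K\cap\{0\le s\le1\}=K'\times[0,1].
$$

For instance, apply the shear that defines $K'$ to a smooth convex body with a cylindrical middle part.

Let $W\subset(0,1)$ be a Cantor set of positive measure. Choose points $(x_l,s_l)\in B\times(0,1)$ whose closure contains $B\times W$, with the $s_l$ in distinct gaps of $W$. Let $\chi_l\ge0$ be smooth, supported in the gap of $s_l$, and equal to $1$ near $s_l$. Let $\varphi_l\in C^\infty$ and $a_l$ be given by (3.2) for the domain $K'$ and the point $x_l$. Set

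$$
\varphi(z,s)=s^2+\sum_l\varepsilon_l\chi_l(s)\varphi_l(z).
$$

If the numbers $\varepsilon_l>0$ are small enough, then $\varphi\in C^\infty$, and $(s-s_l)^2\ge\varepsilon_l|a_l(z)|$ at the points of $K$ where $\chi_l(s)\ne1$. All terms of the series are nonnegative on $K$. Hence

$$
\varphi(z,s)\ge2s_ls-s_l^2+\varepsilon_l|a_l(z)|\qquad\text{on }K .
$$

Equality holds at the points $(d_j,s_l)$, with $d_j$ as in (3.2), and their convex hull contains $(x_l,s_l)$. The convex function on the right therefore touches $\operatorname{conv}\varphi_K$ from below at $(x_l,s_l)$, where it has a corner. $\square$

We close with the two points left open. The first is whether $S(M)$ must be a null set when $k=\kappa_n$. The second concerns a single envelope. For $n\ge4$, Corollary 4.1 and Theorem 5.2 show that the boundary smoothness needed for $C^1$ regularity off a closed null set lies between $\kappa_{n-1}$ and $\kappa_n$. It is thus asymptotic to $n^2/4$, but we have not determined its exact value.
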